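\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\conv}{\mathrm{Conv}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nw}[1]{\lVert #1\rVert_w}

\title{A Short Proof of the Fluctuation Bound\\ for the Max-Weight Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a multi-hop switched network with fixed routing and finitely many
service vectors, in which any queue may be left idle. Sharifnassab, Tsitsiklis,
and Golestani proved that, under a weighted Max-Weight policy, the distance
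between the queue lengths and a fluid solution with the same initial state is at
most a constant times $1+\|\lambda\|+\Delta$. Here $\lambda$ is the fluid arrival
rate and $\Delta$ is the largest deviation so far of the cumulative arrivals from
their fluid counterpart. We give a short, self-contained proof with an explicit
constant. It applies a single Lyapunov function, of a kind known from the
perceptron cycling theorem and from polyhedral Skorokhod problems, to the
difference between the cumulative services in the two systems. A brief additional
argument removes the term $\|\lambda\|$.
\end{abstract}

\section{Introduction}

This paper gives a new proof of the sensitivity theorem of Sharifnassab,
Tsitsiklis, and Golestani \cite{STG} for weighted Max-Weight (WMW) policies. The
theorem is deterministic. It concerns networks with fixed routing and a finite
set of service vectors that is closed under idling queues, and it bounds the
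distance between the queue lengths and a fluid solution in terms of the
cumulative fluctuations of the arrivals. Our proof has two ingredients:
\begin{itemize}
\item[(a)] A path cannot travel far if its velocity is an average of directions
from a finite set, none of which points outward by more than a fixed tolerance.
\item[(b)] The service actually delivered, in the network and in its fluid model,
is an average of service vectors whose weight is within a constant of the maximum.
\end{itemize}
By (b), the difference between the cumulative services in the two systems is a
path of the kind described in (a), and the theorem follows. Both ingredients are
proved in full, using only elementary geometry and calculus.

\subsection{General Background}

The Max-Weight (MW) policy of Tassiulas and Ephremides \cite{TE} chooses, in each
slot, a service vector that maximizes a linear function of the queue lengths. Much
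of its analysis goes through a fluid model, in which time is continuous and work
arrives at a constant rate \cite{Stolyar,DaiLin,ShahWischik}. Conclusions about
the fluid model carry over to the network only to the extent that the two stay
close. The theorem of \cite{STG} provides such an estimate with a constant that
does not depend on the time horizon. It is the basis of the state space collapse
results in that paper, and was later used in the study of delay stability under
heavy-tailed traffic \cite{ST}.

\subsection{Sensitivity and Boundedness Literature}\label{s:lit}

The only earlier proof known to us is spread over two papers. In \cite{STG},
weighted policies are first reduced to unweighted ones. Fluid solutions are then
identified with the trajectories of a piecewise constant subgradient flow, and the
queue length process is shown to be close to a perturbed trajectory of that flow,
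with the help of an error bound for systems of linear inequalities. The conclusion
is drawn from the main theorem of \cite{FPCS}, which contains most of the
difficulty. That theorem is proved by induction on the dimension, with separate
analyses near and far from the critical points of the flow. Its authors observe
that a Lyapunov argument would have to exploit the finiteness of the number of
pieces, because the bound can fail with infinitely many \cite{SG}.

Lyapunov functions that exploit finiteness in this way exist in two other
literatures. The first concerns the perceptron cycling theorem of Block and Levin
\cite{BL}: if the increments $z_{k+1}-z_k$ belong to a finite set and satisfy
$z_k^T(z_{k+1}-z_k)\le 0$, then the sequence $z_k$ is bounded. Amaldi and Hauser
\cite{AH} obtained quantitative versions using intersections of Euclidean
cylinders. Recently, Harks \cite{Harks} constructed invariant polytopes for
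approximately greedy recursions, by cutting faces at depths that depend on their
dimension.

The second concerns the Lipschitz continuity of polyhedral Skorokhod maps. There,
Dupuis and Ishii \cite{DI} introduced the method of confining the difference of
two constraining terms to a suitably shaped convex set; see also \cite{KV}. We
also recall a Lyapunov function of essentially our form, a maximum of squared
distances to subspaces plus constants depending on their dimensions, from
Krej\v{c}\'{\i}'s treatment of the polyhedral stop operator \cite{Krejci},
although we have not compared the two in detail.

Ingredient (a) is a continuous-time form of the cycling theorem, and we claim no
novelty for the idea behind it. Ingredient (b) adapts a decomposition of truncated
service vectors used in \cite{STG}. Our contribution is to show that the WMW bound
follows directly from these two statements, and to prove each in a few lines.

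\subsection{Preview of Results}

Let $Q(\cdot)$ be a queue length process with arrivals $A(\cdot)$, and let
$q(\cdot)$ be a fluid solution with arrival rate $\lambda$ and $q(0)=Q(0)$. Under
the assumptions of \cite{STG}, recalled in Section~\ref{sec:model}, we prove that
\[
\|Q(k)-q(k)\|\le C\Big(1+\|\lambda\|+\max_{t<k}\Big\|\sum_{\tau=0}^{t}
\big(A(\tau)-\lambda\big)\Big\|\Big),
\]
where $C$ depends only on the network and the weights. This is the sensitivity
theorem of \cite{STG} in its full generality; cf.\ Theorem~\ref{th:main}. The proof
needs no induction on the dimension, no error bound for linear inequalities, and
no theory of subgradient flows. It has two by-products.
\begin{itemize}
\item[(a)] Under the same assumptions, the term $\|\lambda\|$ can be deleted at the
price of a larger constant; cf.\ Theorem~\ref{th:uniform}.
\item[(b)] The theorem of \cite{FPCS}, on subgradient flows of convex piecewise
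linear functions with finitely many pieces, follows in a few lines, and holds for
two perturbed trajectories; cf.\ Proposition~\ref{prop:fpcs}.
\end{itemize}
We do not revisit the applications to state space collapse in \cite{STG}.

\subsection{Outline}

Section~\ref{sec:model} specifies the model, and Section~\ref{sec:main} states the
results. Section~\ref{sec:proof} contains the entire proof of
Theorem~\ref{th:main}. Section~\ref{sec:proof2} proves Theorem~\ref{th:uniform},
and Section~\ref{sec:disc} treats subgradient flows and some remaining questions.

\section{System Model and Preliminaries}\label{sec:model}

The model and the assumptions are those of \cite{STG}.

\subsection{Notation and Conventions}

We write $\R_+$ and $\Z_+$ for the non-negative reals and integers, $\|\cdot\|$ for
the Euclidean norm, and $\conv$ for the convex hull. The relation $\preceq$ and the
minimum of two vectors are componentwise. A maximum of norms over an empty index
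set is zero.

Throughout, $w\in\R^n$ is a fixed vector of positive weights, and
\[
\ip{x}{y}=\sum_{i=1}^n w_ix_iy_i,\qquad \nw{x}=\sqrt{\ip{x}{x}}.
\]
Orthogonal projections, and the distance $d(x,L)$ from a point to a subspace, refer
to this inner product. With $w_{\min}=\min_i w_i$ and $w_{\max}=\max_i w_i$,
\begin{equation}\label{eq:norms}
\sqrt{w_{\min}}\,\|x\|\le\nw{x}\le\sqrt{w_{\max}}\,\|x\|.
\end{equation}

\subsection{The Network Model and the MW Policy}

A network consists of $n$ queues, an $n\times n$ routing matrix $R$ with
non-negative entries, and a finite non-empty set $\Sv\subset\R_+^n$ of service
vectors. We let $B=I-R$. The following assumption is always in force.

\begin{assumption}\label{as:idle}
Replacing any component of a vector in $\Sv$ by zero gives a vector in $\Sv$.
\end{assumption}

For $x\in\R_+^n$, let $\Sv_w(x)$ be the set of maximizers of $\ip{x}{B\mu}$ over
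$\mu\in\Sv$. Given $Q(0)\in\R_+^n$ and arrivals $A(k)\in\R_+^n$, a queue length
process under the WMW policy satisfies, for all $k\in\Z_+$,
\begin{equation}\label{eq:queue}
Q(k+1)=Q(k)+A(k)-Bm(k),\qquad m(k)=\min\big(\mu(k),Q(k)\big),
\end{equation}
where $\mu(k)$ is an arbitrary element of $\Sv_w(Q(k))$. Thus $m(k)$ is the service
delivered in slot $k$, and $Q(k)$ remains non-negative. The MW policy is the case of
unit weights.

\subsection{The Fluid Model}

\begin{definition}[Fluid Solutions]\label{def:fluid}
A fluid solution with arrival rate $\lambda\in\R_+^n$ is a function
$q:\R_+\to\R_+^n$, absolutely continuous on bounded intervals, with the following
property. For almost every $t$, there are numbers $s_\mu(t)\ge0$, $\mu\in\Sv$,
summing to one, and a vector $y(t)$, such that
\begin{equation}\label{eq:fluid}
\dot q(t)=\lambda-Bf(t),\qquad f(t)=\sum_{\mu\in\Sv}s_\mu(t)\mu-y(t),
\end{equation}
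and
\begin{itemize}
\item[(i)] $0\preceq y(t)\preceq\sum_{\mu}s_\mu(t)\mu$;
\item[(ii)] $y_i(t)=0$ whenever $q_i(t)>0$;
\item[(iii)] $s_\mu(t)=0$ whenever $\mu\notin\Sv_w(q(t))$.
\end{itemize}
\end{definition}

Here $f(t)$ is the rate at which service is delivered. Our arguments apply to any
fluid solution, so we need neither existence nor uniqueness results.

\section{Main Result: Sensitivity}\label{sec:main}

\begin{theorem}[Sensitivity of the WMW Policy; \cite{STG}, Theorem 2]\label{th:main}
Fix a network satisfying Assumption~\ref{as:idle} and positive weights $w$. There
is a constant $C$, depending only on $\Sv$, $R$, and $w$, with the following
property. If $Q(\cdot)$ is a WMW queue length process with arrivals $A(\cdot)$, and
$q(\cdot)$ is a fluid solution with any rate $\lambda\in\R_+^n$ and $q(0)=Q(0)$,
then for all $k\in\Z_+$,
\begin{equation}\label{eq:main}
\|Q(k)-q(k)\|\le C\Big(1+\|\lambda\|+\max_{t<k}\Big\|\sum_{\tau=0}^{t}
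\big(A(\tau)-\lambda\big)\Big\|\Big).
\end{equation}
\end{theorem}

The arrivals and the tie-breaking are arbitrary, and $\lambda$ need not lie in the
capacity region. The proof, in Section~\ref{sec:proof}, follows the path $z(\cdot)$
obtained by removing the arrival fluctuations from $Q-q$. Its negative velocity is
an average of vectors $e=B(\mu-\nu)$, where $\mu$ is nearly optimal for the network
and $\nu$ is nearly optimal for the fluid. Adding the two optimality conditions
gives $\ip{e}{z}\ge-\rho$, where $\rho$ is of the order of the right-hand side of
\eqref{eq:main}. The Lyapunov function $\nw{z}^2$ would now give only
$\nw{z(t)}^2\le2\rho t$. We replace it by a function that does not increase at all.

\subsection{Uniformity in the Arrival Rate}

The introduction of \cite{STG} displays a bound whose additive constant does not
depend on $\lambda$, while the theorem proved there contains the term
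$\|\lambda\|$. The stronger form is also true.

\begin{theorem}[Sensitivity, Uniformly in $\lambda$]\label{th:uniform}
Under the assumptions of Theorem~\ref{th:main}, there is a constant $C'$, depending
only on $\Sv$, $R$, and $w$, such that for all $k\in\Z_+$,
\[
\|Q(k)-q(k)\|\le C'\Big(1+\max_{t<k}\Big\|\sum_{\tau=0}^{t}
\big(A(\tau)-\lambda\big)\Big\|\Big).
\]
\end{theorem}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Subsections~\ref{s:confine} and \ref{s:service} establish the two ingredients, and
Subsection~\ref{s:finish} combines them.

\subsection{A Confinement Lemma}\label{s:confine}

Let $E\subset\R^n$ be finite and non-empty, and let $\LL$ be the family of subspaces
spanned by subsets of $E$, including $\{0\}$. Since $\LL$ is finite, there is an
$\eta>0$ such that $d(e,L)\ge\eta$ whenever $L\in\LL$ and $e\in E\setminus L$. Let
\begin{equation}\label{eq:K}
M=\max_{e\in E}\nw{e},\qquad \theta=1+\frac{(M+2)^2}{\eta^2},\qquad K=\theta^{n/2}.
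\end{equation}

\begin{lemma}[Confinement]\label{lem:confine}
Let $\rho\ge0$, and let $z:[t_0,t_1]\to\R^n$ be absolutely continuous, with
\begin{equation}\label{eq:incl}
-\dot z(t)\in\conv\big\{e\in E \,:\, \ip{e}{z(t)}\ge-\rho\big\}
\qquad\text{for almost every }t.
\end{equation}
Then $\nw{z(t_1)}\le\nw{z(t_0)}+K\rho$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:incl} persists when $\rho$ is increased, so it suffices to treat
$\rho>0$. Define
\[
V(x)=\max_{L\in\LL}V_L(x),\qquad V_L(x)=d(x,L)^2+\rho^2\theta^{\dim L}.
\]
Then $\nw{x}^2\le V(x)\le\nw{x}^2+K^2\rho^2$, so it is enough to show that $V(z(t))$
is non-increasing.

\begin{claim}\label{cl:sign}
Suppose that $V(x)=V_L(x)$, and let $p$ be the projection of $x$ on $L^\perp$. If
$e\in E$ and $\ip{e}{x}\ge-\rho$, then $\ip{e}{p}\ge0$.
\end{claim}

\begin{proof}[Proof of Claim]
Let $r=\rho\,\theta^{(\dim L)/2}\ge\rho$, so that $V(x)=\nw{p}^2+r^2$. Since
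$\nw{x}^2\le V(x)$,
\[
\nw{x-p}^2=\nw{x}^2-\nw{p}^2\le r^2.
\]
Suppose that $\ip{e}{p}<0$. Then $e\notin L$, and $L'=L+\R e$ is a member of $\LL$ of
dimension $\dim L+1$. It is obtained by adjoining to $L$ the projection of $e$ on
$L^\perp$, which has length $d(e,L)$ and inner product $\ip{e}{p}$ with $x$. Hence
\[
\nw{p}^2-\frac{\ip{e}{p}^2}{d(e,L)^2}+\theta r^2
=V_{L'}(x)\le V(x)=\nw{p}^2+r^2.
\]
It follows that $\ip{e}{p}^2\ge\eta^2(\theta-1)r^2=(M+2)^2r^2$, and therefore
\[
\ip{e}{x}=\ip{e}{p}+\ip{e}{x-p}\le-(M+2)r+Mr=-2r<-\rho,
\]
contrary to the hypothesis.
\end{proof}

The function $V(z(\cdot))$ is absolutely continuous, being a maximum of finitely many
such functions. Thus, at almost every $t\in(t_0,t_1)$, both $z(\cdot)$ and
$V(z(\cdot))$ are differentiable and \eqref{eq:incl} holds. Fix such a $t$, and take
$L$ and $p$ as in the claim, for $x=z(t)$. The function $V(z(\cdot))-V_L(z(\cdot))$ is
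non-negative and vanishes at $t$, so its derivative there is zero. Consequently,
\[
\frac{d}{dt}V(z(t))=\frac{d}{dt}V_L(z(t))=2\ip{p}{\dot z(t)}\le0,
\]
where the inequality follows from \eqref{eq:incl} and Claim~\ref{cl:sign}.
\end{proof}

\subsection{Delivered Service Is Nearly Optimal}\label{s:service}

Let $\beta=\max_{\mu\in\Sv}\nw{\mu}^2$, and define the set of nearly optimal service
vectors at $x\in\R_+^n$ by
\[
\Sv^*(x)=\big\{\nu\in\Sv \,:\, \ip{x}{B\nu}\ge\ip{x}{B\pi}-\beta
\text{ for all }\pi\in\Sv\big\}.
\]

\begin{lemma}[Delivered Service]\label{lem:service}
We have $m(k)\in\conv\,\Sv^*(Q(k))$ for every $k$, and
$f(t)\in\conv\,\Sv^*(q(t))$ for almost every $t$.
\end{lemma}

\begin{proof}
For $x\in\R_+^n$ and $\mu\in\Sv_w(x)$, consider the box
\[
D(x,\mu)=\big\{\xi \,:\, 0\preceq\xi\preceq\mu,\text{ and }
\xi_j=\mu_j\text{ whenever }x_j>\mu_j\big\}.
\]
Each vertex $\nu$ of the box is obtained from $\mu$ by setting to zero the components
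in some set $J\subseteq\{j: x_j\le\mu_j\}$. By Assumption~\ref{as:idle}, $\nu\in\Sv$.
Since $x$, $R$, and $\mu-\nu$ are non-negative,
\[
\ip{x}{B(\mu-\nu)}\le\ip{x}{\mu-\nu}=\sum_{j\in J}w_jx_j\mu_j\le\nw{\mu}^2\le\beta.
\]
As $\mu$ is a maximizer, $\nu\in\Sv^*(x)$. Hence
$D(x,\mu)\subseteq\conv\,\Sv^*(x)$.

The first assertion follows because $m(k)\in D(Q(k),\mu(k))$. For the second, fix a
time at which Definition~\ref{def:fluid} applies, and omit it from the notation. By
(i) and (ii), we can write $f_j=c_j\sum_\mu s_\mu\mu_j$, with $c_j\in[0,1]$ and with
$c_j=1$ whenever $q_j>0$. Then $f=\sum_\mu s_\mu\diag(c)\mu$. If $s_\mu>0$, then
$\mu\in\Sv_w(q)$ by (iii), and
$\diag(c)\mu\in D(q,\mu)\subseteq\conv\,\Sv^*(q)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{s:finish}

Let $E=\{B(\mu-\nu):\mu,\nu\in\Sv\}$, let $K$ be given by \eqref{eq:K}, and let
$b=\max_{\mu\in\Sv}\nw{B\mu}$. Then $\nw{e}\le2b$ for all $e\in E$, and
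$\nw{Bm(k)}\le b$ by Lemma~\ref{lem:service}. Fix a horizon $N\in\Z_+$, and let
\[
U(k)=\sum_{\tau=0}^{k-1}\big(A(\tau)-\lambda\big),\qquad
\Delta=\max_{0\le k\le N}\nw{U(k)}.
\]
Let $X(\cdot)$ be the continuous path with $X(0)=Q(0)$ and slope $\lambda-Bm(k)$ on
$(k,k+1)$, and let $z(t)=X(t)-q(t)$. Then $z(0)=0$, and \eqref{eq:queue} gives
\begin{equation}\label{eq:X}
X(k)=Q(k)-U(k),\qquad k\in\Z_+.
\end{equation}

Consider a slot $k<N$. For almost every $t\in(k,k+1)$, \eqref{eq:fluid} gives
$-\dot z(t)=B\big(m(k)-f(t)\big)$. By Lemma~\ref{lem:service}, this is a convex
combination of vectors $e=B(\mu-\nu)\in E$ with $\mu\in\Sv^*(Q(k))$ and
$\nu\in\Sv^*(q(t))$. By the definition of $\Sv^*$, each such $e$ satisfies
\begin{equation}\label{eq:two}
\ip{e}{Q(k)}\ge-\beta,\qquad \ip{e}{q(t)}\le\beta.
\end{equation}
Moreover, $\nw{X(t)-Q(k)}\le\Delta+\nw{\lambda}+b$, by \eqref{eq:X}. Therefore
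\[
\ip{e}{z(t)}=\ip{e}{Q(k)}-\ip{e}{q(t)}+\ip{e}{X(t)-Q(k)}\ge-\rho,
\qquad \rho=2\beta+2b\big(\Delta+\nw{\lambda}+b\big).
\]
Thus Lemma~\ref{lem:confine} applies on $[0,N]$, and yields
\[
\nw{Q(N)-q(N)}=\nw{z(N)+U(N)}\le K\rho+\Delta.
\]
In view of \eqref{eq:norms}, this is \eqref{eq:main} at time $N$, with
\[
C=\big(1+2K(\beta+b+b^2)\big)\,\frac{\max(1,\sqrt{w_{\max}})}{\sqrt{w_{\min}}}.
\]
The proof is complete. \qed

\section{Proof of Theorem \ref{th:uniform}}\label{sec:proof2}

We keep the notation of Subsection~\ref{s:finish}. The term $\nw{\lambda}$ arose
because \eqref{eq:two} involves $q(t)$ rather than $q(k)$. We show that this
distinction matters only in a bounded number of slots.

For $e\in E$, let $h_e(t)=\ip{e}{q(t)}$. Call slot $k$ \emph{exceptional for $e$} if
$h_e(k)>\beta+4b^2$ and $h_e(t)\le\beta$ for some $t\in[k,k+1]$. By
Lemma~\ref{lem:service}, $\nw{Bf(t)}\le b$, so that
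\[
\big|\dot h_e(t)-\ip{e}{\lambda}\big|\le2b^2\qquad\text{for almost every }t.
\]
If $\ip{e}{\lambda}\ge-2b^2$, then $\dot h_e\ge-4b^2$, and no slot is exceptional for
$e$. Otherwise $h_e$ is decreasing, and at most one slot is exceptional for $e$.
Hence at most $|E|$ slots are exceptional for some $e$. Call the other slots
\emph{regular}.

Let $k<N$ be regular. For almost every $t\in(k,k+1)$, each vector $e$ in the
representation of $-\dot z(t)$ satisfies \eqref{eq:two}, and so
$\ip{e}{q(k)}\le\beta+4b^2$. Since $z(k)=Q(k)-q(k)-U(k)$ and $\nw{\dot z}\le2b$
almost everywhere,
\[
\ip{e}{z(t)}=\ip{e}{Q(k)}-\ip{e}{q(k)}-\ip{e}{U(k)}+\ip{e}{z(t)-z(k)}\ge-\rho',
\]
where $\rho'=2\beta+8b^2+2b\Delta$.

The regular slots in $[0,N]$ form at most $|E|+1$ intervals. Over each of them,
$\nw{z}$ increases by at most $K\rho'$, by Lemma~\ref{lem:confine}. Over each
exceptional slot, it increases by at most $2b$. Therefore
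\[
\nw{Q(N)-q(N)}\le(|E|+1)K\rho'+2b|E|+\Delta,
\]
and the theorem follows from \eqref{eq:norms}. \qed

\section{Discussion}\label{sec:disc}

\subsection{Main Results}

The proof never locates either trajectory relative to the regions in which a given
service vector is optimal. It uses only the two inequalities \eqref{eq:two}, which
hold however often the network switches between regions. Empty or short queues cost
an additive error $\beta$ in these inequalities, and the weights are absorbed by the
inner product. The finiteness of $\Sv$ supplies the constant $\eta>0$, which is what
allows the gradient of an active piece of $V$ to have the correct sign against every
admissible direction.

\subsection{Other Applications and Extensions}

Lemma~\ref{lem:confine} also gives the result on which the original proof depends. In
this subsection all weights are equal to one.

\begin{proposition}[Piecewise Constant Subgradient Flows]\label{prop:fpcs}
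Let $\Phi(x)=\max_i(a_i^Tx+c_i)$, with $i$ ranging over a finite set, and let $M$ and
$K$ be given by \eqref{eq:K} for the set $E$ of all differences $a_i-a_j$. Fix
$x_0,\lambda\in\R^n$. For $\ell=1,2$, suppose that
\[
X_\ell(t)=x_0+\int_0^t\zeta_\ell(\tau)\,d\tau+U_\ell(t),\qquad t\ge0,
\]
where $\zeta_\ell$ is locally integrable and
$\zeta_\ell(t)\in\lambda-\partial\Phi(X_\ell(t))$ almost everywhere. Then, for all
$T\ge0$,
\[
\|X_1(T)-X_2(T)\|\le(1+KM)\,\sup_{t\le T}\|U_1(t)-U_2(t)\|.
\]
\end{proposition}

\begin{proof}
Let $\Delta$ be the supremum, which we may assume finite, and let
\[
z(t)=\int_0^t(\zeta_1-\zeta_2)\,d\tau=X_1(t)-X_2(t)-\big(U_1(t)-U_2(t)\big).
\]
The set $\partial\Phi(x)$ is the convex hull of the slopes of the pieces that attain
the maximum at $x$. Thus, almost everywhere, $-\dot z(t)$ is a convex combination of
vectors $e=a_i-a_j$, with $i$ maximizing at $X_1(t)$ and $j$ maximizing at $X_2(t)$.
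For such a vector, $e^TX_1(t)\ge c_j-c_i\ge e^TX_2(t)$, so $e^Tz(t)\ge-M\Delta$ for
$t\le T$. Lemma~\ref{lem:confine} gives $\|z(T)\|\le KM\Delta$, and the result
follows.
\end{proof}

The case $U_2=0$ is Theorem 1 of \cite{FPCS}, including its uniformity in $\lambda$.
The constant here depends only on the slopes $a_i$.

\subsection{Open Problems}

Our constant $K$ is exponential in $n$ and depends on the separation parameter $\eta$.
We have not tried to optimize it, and we do not know the best dependence on $n$ for
specific networks, such as input-queued switches. The argument also relies on the
weight of a service vector being linear in the queue lengths, which is what lets us
combine the two inequalities in \eqref{eq:two}. It therefore does not address the
question, raised in \cite{STG}, of a similar bound for MW-$\alpha$ policies, which use
the weights $Q_i^\alpha$, when $\alpha\ne1$.

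\begin{thebibliography}{99}

\bibitem{AH} E.~Amaldi and R.~Hauser. Boundedness theorems for the relaxation method.
\emph{Math. Oper. Res.} 30 (2005), 939--955.

\bibitem{BL} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure
for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.} 26 (1970),
229--235.

\bibitem{DaiLin} J.~G. Dai and W.~Lin. Maximum pressure policies in stochastic
processing networks. \emph{Oper. Res.} 53 (2005), 197--218.

\bibitem{DI} P.~Dupuis and H.~Ishii. On Lipschitz continuity of the solution mapping to
the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35
(1991), 31--62.

\bibitem{Harks} T.~Harks. Polyhedral invariance and quantitative bounds for robust
greedy dynamics. arXiv:2609.18342, 2026.

\bibitem{Krejci} P.~Krej\v{c}\'{\i}. Evolution variational inequalities and
multidimensional hysteresis operators. In \emph{Nonlinear Differential Equations}
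(P.~Dr\'abek, P.~Krej\v{c}\'{\i}, and P.~Tak\'a\v{c}, eds.), Chapman \& Hall/CRC, 1999.

\bibitem{KV} P.~Krej\v{c}\'{\i} and A.~Vladimirov. Lipschitz continuity of polyhedral
Skorokhod maps. \emph{Z. Anal. Anwend.} 20 (2001), 817--844.

\bibitem{ShahWischik} D.~Shah and D.~Wischik. Switched networks with maximum weight
policies: fluid approximation and multiplicative state space collapse.
\emph{Ann. Appl. Probab.} 22 (2012), 70--127.

\bibitem{SG} A.~Sharifnassab and S.~J. Golestani. When do trajectories have bounded
sensitivity to cumulative perturbations? arXiv:1905.11746, 2019.

\bibitem{ST} A.~Sharifnassab and J.~N. Tsitsiklis. Jumping fluid models and delay
stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420, 2021.

\bibitem{STG} A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani. Fluctuation
bounds for the Max-Weight policy, with applications to state space collapse.
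arXiv:1810.09180, 2018.

\bibitem{FPCS} A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani. Sensitivity to
cumulative perturbations for a class of piecewise constant hybrid systems.
arXiv:1807.08139, 2018.

\bibitem{Stolyar} A.~L. Stolyar. MaxWeight scheduling in a generalized switch: state
space collapse and workload minimization in heavy traffic. \emph{Ann. Appl. Probab.} 14
(2004), 1--53.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained
queueing systems and scheduling policies for maximum throughput in multihop radio
networks. \emph{IEEE Trans. Automat. Control} 37 (1992), 1936--1948.

\end{thebibliography}

\end{document}
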